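# The Cho–Wang Scheme with Stored Evaluations: An $n\log n$ Threshold and an Exact Budget Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scheme of Cho and Wang, for variational inequalities over the common fixed points of nonexpansive mappings $T_1,T_2,\dots$ on a Hilbert space, evaluates $T_1,\dots,T_n$ at step $n$. We keep its coefficients, allow the latest value of each mapping to be reused, and determine how many evaluations strong convergence requires. For every parameter sequence admitted by their theorem, it suffices to evaluate $T_i$ at the steps divisible by $i$, which takes about $n\log n$ evaluations in $n$ steps. For each budget that is $o(n\log n)$ along a subsequence, we construct admissible parameters for which every schedule within the budget fails. We also characterize the schedules that work for all admissible parameters. For fixed parameters, we give an exact series test for nondecreasing, doubling budgets per step. The lower bounds concern this scheme, not arbitrary methods.

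## 1. Introduction

Let $T_1,T_2,\dots$ be nonexpansive self-mappings of a real Hilbert space $H$ with $C=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$. Given $F:H\to H$, we seek $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

Strongly convergent methods for (1.1) go back to Halpern [1] and Wittmann [2], and were developed by Yamada [3] and by Marino and Xu [4].

Call a sequence $\{\alpha_n\}$ *admissible* if

$$1=\alpha_0>\alpha_1>\cdots,\qquad \alpha_n\to0,\qquad\sum_n\alpha_n=\infty,$$

and put $w_i=\alpha_{i-1}-\alpha_i$. For a countable family, Cho and Wang [5] proposed the scheme

$$x_{n+1}=\alpha_n(I-\lambda_nF)x_n+\sum_{i=1}^nw_iT_ix_n,\quad\forall n\ge1.\tag{1.2}$$

**Theorem CW** (see [5, Theorem 3.5]). *Let $A,B$ be bounded, self-adjoint and strongly positive with coefficients $\eta\in(0,1)$ and $\beta>0$, and let $f$ be a contraction with coefficient $\alpha\in(0,1)$. Put $F=\mu_1A-I+\mu_2(B-\gamma f)$, where $0<\gamma\alpha<\beta$, $0<\mu_1\le1$ and*

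$$\frac{1-\eta\mu_1}{\beta-\gamma\alpha}<\mu_2<\min\Big\{1,\|B\|^{-1},\frac{2-\eta\mu_1}{\beta-\gamma\alpha}\Big\}.$$

*Suppose that $0<\lambda_n<\min\{1,\|A\|^{-1}/\mu_1\}$, $\liminf\lambda_n>0$ and $\sum|\lambda_{n+1}-\lambda_n|<\infty$. Then, for every admissible $\{\alpha_n\}$, the sequence (1.2) converges strongly to the solution of (1.1).*

We have made self-adjointness explicit because the proof of [5, Lemma 2.5] uses it. By [5, Lemma 3.1], the hypotheses imply the following condition, which is all that we assume about $F$ and $\{\lambda_n\}$.

**(H)** $\lambda_n>0$, $\lambda_n\to\lambda>0$, and the mappings $S_n=I-\lambda_nF$ are contractions with a common coefficient $\rho<1$.

Under (H), the unique solution $x^*$ of (1.1) is the fixed point of $S_1$ followed by the metric projection onto $C$.

Theorem CW needs neither averaged mappings nor a compatibility condition on the family. In exchange, $n$ steps take $n(n+1)/2$ evaluations of the $T_i$. We ask how many of these can be replaced by values computed earlier.

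A *schedule* is a sequence of sets $E_n\subset\{1,\dots,n\}$ with $n\in E_n$. At step $n$ we evaluate $T_ix_n$ for $i\in E_n$ only. For $i\le n$, let $r(n,i)=\max\{k\le n:i\in E_k\}$. The scheme becomes

$$x_{n+1}=\alpha_n(I-\lambda_nF)x_n+\sum_{i=1}^nw_iT_ix_{r(n,i)},\quad\forall n\ge1.\tag{1.3}$$

Its cost is $N(n)=\sum_{k\le n}|E_k|$. A schedule is *convergent* for $\{\alpha_n\}$ if (1.3) converges strongly to $x^*$ for all $H$, $\{T_i\}$, $x_1$ and all $F,\{\lambda_n\}$ satisfying (H). It is *universal* if it is convergent for every admissible $\{\alpha_n\}$.

Reusing old values is a known device. The closest work is that of Combettes and Glaudin [6]. They prove weak convergence for finitely many averaged mappings, each refreshed within a bounded number of steps, and they do not need common fixed points. Mishchenko, Iutzeler and Malick [7] average stored proximal gradient steps of finitely many workers under unbounded delays. Hannah and Yin [8] allow unbounded delays in a relaxed coordinate iteration. These results do not cover (1.3), where the family is infinite, the mappings are not averaged, and $\alpha_n=\sum_{i>n}w_i$ is tied to the weights. We know of no earlier lower bound on the cost of (1.3).

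We prove three results.

1. The universal schedules are characterized by a condition on the sets $E_n$ alone. Each of them evaluates every $T_i$, $i\le n$, at least $cn/i$ times in $n$ steps, where $c>0$ depends only on the schedule (Theorem 3.6).

2. The *divisor schedule* $E_n=\{i:i\mid n\}$ is universal, and $N(n)\le n(1+\log n)$. If $\liminf\psi(n)/(n\log n)=0$, there is an admissible $\{\alpha_n\}$ for which no schedule with $N(n)=O(\psi(n))$ is convergent, even one designed for that sequence (Theorem 3.7).

3. Fix an admissible $\{\alpha_n\}$ and nondecreasing integers $c_n\ge2$ with $c_{2n}=O(c_n)$. A convergent schedule with $|E_n|\le c_n$ exists if and only if

$$\sum_{n=1}^\infty\alpha_n\min\Big\{1,\frac{c_n}{h_n^2}\Big\}=\infty,\qquad h_n=\sum_{i=1}^n\sqrt{\alpha_{i-1}-\alpha_i}\tag{1.4}$$

(Theorem 3.8). Since $h_n^2\le n$, this is the condition $\sum\alpha_n=\infty$ of Theorem CW when $c_n\ge n$.

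Three ideas come from elsewhere. The use of a mean in Lemma 3.1 follows Baillon's ergodic argument [9]. Lemma 3.2 is modelled on the capacity estimates for Markov chains of Benjamini, Pemantle and Peres [10]. Refreshing at rates proportional to $\sqrt{w_i}$ is the square-root rule of broadcast scheduling [11].

## 2. Preliminaries

For integers $1\le a\le b$, let $\Delta[a,b]$ be the set of probability vectors on $\{a,\dots,b\}$. We use the inequality

$$\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle,\quad\forall u,v\in H.\tag{2.1}$$

**Lemma 2.1** (see [12]). *If $T:H\to H$ is nonexpansive, $z_n\rightharpoonup z$ and $\|z_n-Tz_n\|\to0$, then $Tz=z$.*

**Lemma 2.2** (see [13]). *If $C\ne\emptyset$, $w_i>0$ and $\sum w_i=1$, then $T=\sum_iw_iT_i$ is well defined and nonexpansive, and $\operatorname{Fix}(T)=C$.*

**Lemma 2.3** (minimax theorem; see [14]). *If $\varphi_1,\dots,\varphi_n$ are continuous convex functions on $\Delta[1,n]$, then*

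$$\min_{\pi\in\Delta[1,n]}\max_{i\le n}\varphi_i(\pi)=\max_{p\in\Delta[1,n]}\min_{\pi\in\Delta[1,n]}\sum_ip_i\varphi_i(\pi).$$

The next fact is standard in periodic scheduling.

**Lemma 2.4.** *Let $m_1,\dots,m_M\in\{1,2,4,\dots\}$ satisfy $\sum1/m_i\le c$, where $c$ is an integer. One can choose a residue class modulo each $m_i$ so that no integer belongs to more than $c$ of the classes.*

*Proof.* Choose the classes in nondecreasing order of $m_i$. When $i$ is reached, the number of earlier classes containing an integer is an $m_i$-periodic function with mean less than $c$. It is therefore at most $c-1$ on some class modulo $m_i$, and we choose that class. □

Fix an admissible sequence and a schedule. For a real sequence $s=\{s_m\}_{m\ge1}$, write

$$P_ns=\sum_{i\le n}w_is_{r(n,i)}.$$

For $k\ge0$, define $\{g_{n,k}\}_{n\ge1}$ by

$$g_{n,k}=0\ \ (n\le k),\qquad g_{k+1,k}=1,\qquad g_{n+1,k}=P_ng_{\cdot,k}\ \ (n>k).$$

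Put $q_n=g_{n,0}$. Thus $q_1=1$, $q_{n+1}=P_nq$, $q_n>0$ and $0\le g_{n,k}\le1$.

**Lemma 2.5.** *Every real sequence $s$ satisfies*

$$s_n=q_ns_1+\sum_{k=1}^{n-1}g_{n,k}(s_{k+1}-P_ks).\tag{2.2}$$

*Moreover,*

$$\sum_{k=0}^{n-1}g_{n,k}\alpha_k=1,\qquad q_{k+1}g_{n,k}\le q_n.\tag{2.3}$$

*If $q_n\to0$, then $\limsup_n\sum_kg_{n,k}\alpha_kt_k\le\limsup_kt_k$ for every bounded real sequence $\{t_k\}$.*

*Proof.* The number $g_{n+1,k}-P_ng_{\cdot,k}$ is $1$ if $n=k$ and $0$ otherwise, so (2.2) follows by induction. Taking $s\equiv1$ gives the identity in (2.3). The inequality in (2.3) is clear for $n\le k+1$ and is preserved by the recursion. If $q_n\to0$, then by (2.3) the probability weights $g_{n,k}\alpha_k$ tend to zero for each fixed $k$. This gives the last assertion. □

## 3. Main Results

By the *test problem* we mean

$$H=\mathbb R,\qquad T_i=I,\qquad F=\tfrac12I,\qquad\lambda_n=\tfrac12,\qquad x_1=1.$$

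Its solution is $x^*=0$. It satisfies the hypotheses of Theorem CW with $A=B=I$, $f=0$, $\eta=3/4$, $\beta=\mu_1=1$ and $\alpha=\gamma=\mu_2=1/2$. All our counterexamples use this problem, so they lie within the setting of [5].

**Lemma 3.1.** *A schedule is convergent for an admissible $\{\alpha_n\}$ if and only if $q_n\to0$. In the test problem, $x_n\ge q_n$ for all $n$.*

*Proof.* In the test problem, $x_{n+1}=\frac34\alpha_nx_n+P_nx$. Hence $x_n\ge q_n$ by induction, which proves necessity.

Suppose that $q_n\to0$, and consider arbitrary data satisfying (H). Let $U$ be the closed ball about $x^*$ of radius

$$\max\Big\{\|x_1-x^*\|,\ \frac{\sup_n\lambda_n\|Fx^*\|}{1-\rho}\Big\},$$

and let $d$ be its diameter. The ball is invariant under every $S_n$, every $T_i$, and $T=\sum w_iT_i$. It therefore contains all $x_n$ and, by (2.3), the means

$$z_n=\sum_{k=0}^{n-1}g_{n,k}\alpha_kx_{k+1}.$$

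We first show that $z_n-Tz_n\to0$. Fix $n$, and put $y=z_n$, $\phi_m=\|x_m-y\|^2$ and $s_m=\alpha_{m-1}\phi_m$. For $k\ge1$,

$$x_{k+1}-Ty=\sum_{i\le k}w_i(T_ix_{r(k,i)}-T_iy)+\sum_{i>k}w_i(S_kx_k-T_iy).$$

By convexity, $\|x_{k+1}-Ty\|^2\le P_k\phi+\alpha_kd^2$. Since $\{\alpha_m\}$ decreases, $\alpha_kP_k\phi\le P_ks$. Therefore

$$\alpha_k\big(\|x_{k+1}-Ty\|^2-\|x_{k+1}-y\|^2\big)\le P_ks-s_{k+1}+\alpha_k^2d^2.$$

For $k=0$, the left side is at most $d^2-s_1$. Multiply by $g_{n,k}$ and sum over $0\le k<n$. Because $y$ is the mean, the left sides add up to $\|y-Ty\|^2$. Applying (2.2) on the right, we obtain

$$\|z_n-Tz_n\|^2\le-s_n+d^2\sum_{k=0}^{n-1}g_{n,k}\alpha_k^2\le d^2\sum_{k=0}^{n-1}g_{n,k}\alpha_k^2.$$

The last sum tends to zero by Lemma 2.5. By Lemmas 2.1 and 2.2, every weak cluster point of $\{z_n\}$ lies in $C$. Hence (1.1) gives

$$\limsup_n\langle-Fx^*,z_n-x^*\rangle\le0.\tag{3.1}$$

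Now put $u_m=\|x_m-x^*\|^2$. We have

$$x_{k+1}-x^*=\Big[\alpha_k(S_kx_k-S_kx^*)+\sum_{i\le k}w_i(T_ix_{r(k,i)}-x^*)\Big]-\alpha_k\lambda_kFx^*.$$

By (2.1) and convexity,

$$u_{k+1}-P_ku\le\alpha_k\rho^2u_k+2\alpha_k\lambda_k\langle-Fx^*,x_{k+1}-x^*\rangle.$$

Insert this into (2.2). Since $q_n\to0$ and $\sum_{k\ge1}g_{n,k}\alpha_k|\lambda_k-\lambda|\to0$, we get

$$u_n\le\rho^2\sum_{k=1}^{n-1}g_{n,k}\alpha_ku_k+2\lambda\langle-Fx^*,z_n-x^*\rangle+o(1).$$

Lemma 2.5 and (3.1) yield $\limsup u_n\le\rho^2\limsup u_n$. As $\{u_n\}$ is bounded, $u_n\to0$. □

To decide whether $q_n\to0$, we attach a capacity to each interval of steps. Set $r(n,i)=0$ for $i>n$. The level sets of $r(\cdot,i)$ are intervals of positive integers, which we call the *runs* of $i$. A new run starts at each evaluation of $T_i$, and the steps $1,\dots,i-1$ form an initial run. For $\pi\in\Delta[a,b]$, put

$$e_i(\pi)=\sum_{J\text{ a run of }i}\pi(J)^2,\qquad e(\pi)=\sum_{i=1}^\infty w_ie_i(\pi),\qquad\kappa[a,b]=\frac1{\min_{\pi\in\Delta[a,b]}e(\pi)}.$$

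Thus $e_i(\pi)$ is the probability that two independent steps with law $\pi$ lie in the same run of $i$. It is convex in $\pi$ and does not depend on $\{\alpha_n\}$.

Let $\nu_i(n)$ be the number of evaluations of $T_i$ in the first $n$ steps, so that $N(n)=\sum_{i\le n}\nu_i(n)$. For $i\le n$, at most $\nu_i(n)+1\le2\nu_i(n)$ runs of $i$ meet $[1,n]$. The Cauchy–Schwarz inequality gives

$$e_i(\pi)\ge\frac1{2\nu_i(n)},\quad\forall i\le n,\ \pi\in\Delta[1,n].\tag{3.2}$$

**Lemma 3.2.** *Fix $a\ge1$ and put $L_n=\sum_{k\ge a}g_{n,k}$. Then $\{L_n\}$ is nondecreasing, and*

$$\tfrac12\kappa[a,b]\le L_{b+1}\le2\kappa[a,b],\quad\forall b\ge a.$$

*Proof.* Put $L_0=0$. Then $L_n=0$ for $n\le a$, and

$$L_{k+1}=1+P_kL=1+\sum_{i\ge1}w_iL_{r(k,i)},\quad\forall k\ge a.\tag{3.3}$$

Since $r(k,i)$ is nondecreasing in $k$, induction shows that $\delta_k=L_{k+1}-L_k\ge0$.

Let $\Gamma(k,l)$ be the sum of the $w_i$ for which $r(k,i)=r(l,i)$. This symmetric kernel is nonnegative. Its quadratic form is $e$, which is a sum of squares, so it is also positive semidefinite. For $1\le l\le k$, we have $r(l,i)=r(k,i)$ exactly when $l\ge r(k,i)$. Hence (3.3) says that

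$$1=\sum_{i\ge1}w_i(L_{k+1}-L_{r(k,i)})=\sum_{l=a}^k\Gamma(k,l)\delta_l,\quad\forall k\ge a.\tag{3.4}$$

Put $V=L_{b+1}=\sum_{k=a}^b\delta_k\ge1$. By symmetry and (3.4),

$$\sum_{k,l=a}^b\Gamma(k,l)\delta_k\delta_l\le2\sum_{k=a}^b\delta_k\sum_{l=a}^k\Gamma(k,l)\delta_l=2V.$$

So the vector $\pi=(\delta_k/V)_{k=a}^b$ has $e(\pi)\le2/V$, which proves the upper bound. For any $\pi\in\Delta[a,b]$, (3.4) and the Cauchy–Schwarz inequality for $\Gamma$ give

$$1\le\sum_{k,l=a}^b\Gamma(k,l)\pi_k\delta_l\le\sqrt{2V\,e(\pi)}.$$

This proves the lower bound. □

**Lemma 3.3.** *Put*

$$W=\sum_{m=1}^\infty w_m\min\{m-1,\,2\kappa[1,m]\}.$$

*Then $q_n\ge1-W$ for all $n$. If $W<\infty$, then $\inf_nq_n>0$.*

*Proof.* Let $V_n(m)=\sum_{k=1}^mg_{n,k}\le m$, and take $a=1$ in Lemma 3.2. We have $V_n(m)=L_n\le L_{m+1}$ for $n\le m+1$, and $V_{n+1}(m)=P_nV_\cdot(m)$ for $n\ge m+1$. By induction, $V_n(m)\le L_{m+1}\le2\kappa[1,m]$ for all $n$. Thus

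$$V_n(m-1)\le\min\{m-1,2\kappa[1,m]\}.$$

By (2.3) and $\alpha_k=\sum_{m>k}w_m$,

$$1-q_n=\sum_{k\ge1}g_{n,k}\alpha_k=\sum_mw_mV_n(m-1)\le W.\tag{3.5}$$

Suppose that $W<\infty$ and $q_n\to0$ along a subsequence. By (2.3), each $V_n(m-1)$ tends to zero along it. Dominated convergence in (3.5) gives $1-q_n\to0$ along the same subsequence, a contradiction. □

**Lemma 3.4.** *Let $K\ge1$ and $R\ge2$ be integers. Suppose that $r(n,i)\ge n/K$ whenever $i\le n$, and that*

$$\sum_{j\ge0}\alpha_{KR^{j+1}}\,\kappa[R^j,R^{j+1}]=\infty.$$

*Then $q_n\to0$.*

*Proof.* For $t>0$, put $Q(t)=\sup_{n\ge t}q_n$. Fix $a=R^j$ and $b=R^{j+1}$, and let $L_n$ be as in Lemma 3.2. We claim that

$$q_n\le Q(a/K)(1-\alpha_{Kb}L_n),\qquad a/K\le n\le Kb+1.$$

For $n\le a$ this holds because $L_n=0$. For $a\le k\le Kb$ and $i\le k$, we have $a/K\le r(k,i)\le k$. Induction and (3.3) then give

$$q_{k+1}\le Q(a/K)\big(1-\alpha_k-\alpha_{Kb}(L_{k+1}-1)\big)\le Q(a/K)(1-\alpha_{Kb}L_{k+1}),$$

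which proves the claim.

Put $\varepsilon_j=\frac12\alpha_{Kb}\kappa[a,b]$. By Lemma 3.2, $q_n\le(1-\varepsilon_j)Q(a/K)$ for $b<n\le Kb+1$. This bound extends by induction to all $n>b$, since $r(k,i)>b$ for $k>Kb$ and $i\le k$.

Choose an integer $s\ge0$ with $R^s\ge K$. Then

$$\varepsilon_j\limsup_nq_n\le Q(a/K)-Q(b+1)\le Q(R^{j-s})-Q(R^{j+2}).$$

The right side is summable in $j$, while $\sum\varepsilon_j=\infty$. Hence $\limsup q_n=0$. □

The next lemma constructs the unfavorable parameters. Sparse large weights make $\sum\alpha_n$ diverge, while small weights, spread over many mappings, keep the capacity low. For a schedule and $p\in\Delta[1,M]$, put

$$\Phi_M(p)=M\min_{\pi\in\Delta[1,M]}\sum_{i\le M}\frac{p_i}{i}\,e_i(\pi)>0.$$

**Lemma 3.5.** *Let $0<\xi\le1/4$. For $j\ge1$, let $M_j\ge4^j$ be integers and let $p^{(j)}\in\Delta[1,M_j]$. There is an admissible sequence such that, for every schedule,*

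$$W\le2\xi+\frac2\xi\sum_{j\ge1}\frac{2^j}{\Phi_{M_j}(p^{(j)})}.$$

*Proof.* Extend each $p^{(j)}$ by zero, and put

$$u_i=\xi2^{-i}+\frac\xi i\sum_{j\ge1}2^{-j}p_i^{(j)},\qquad v_i=\sum_{j:\,M_j=i}\frac1{M_j}.$$

Then $\sum_i(u_i+v_i)\le2\xi+1/3<1$. Set $w_i=u_i+v_i$ for $i\ge2$, and $w_1=1-\sum_{i\ge2}w_i\ge u_1+v_1$. The sequence $\alpha_n=\sum_{i>n}w_i$ is admissible, because all $w_i$ are positive and

$$\sum_{n\ge0}\alpha_n=\sum_iiw_i\ge\sum_iiv_i=\infty.$$

Since $w_i\ge\xi2^{-j}p_i^{(j)}/i$, we have

$$\kappa[1,M_j]\le\frac{2^jM_j}{\xi\,\Phi_{M_j}(p^{(j)})}.$$

The term $m=1$ of $W$ vanishes, so

$$W\le\sum_m(m-1)u_m+\sum_j\frac{2\kappa[1,M_j]}{M_j}.$$

The first sum is at most $2\xi$, and the assertion follows. □

We can now prove the three theorems.

**Theorem 3.6.** *A schedule is universal if and only if there is a constant $K$ such that, for every $n$, some $\pi\in\Delta[1,n]$ satisfies*

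$$e_i(\pi)\le\frac{Ki}{n},\quad\forall i\le n.\tag{3.6}$$

*In that case $\nu_i(n)\ge n/(2Ki)$ for all $i\le n$. In particular, a schedule is universal if, for some $K$ and all $i$, every run of $i$ has length at most $Ki$.*

*Proof.* *Necessity.* Suppose that no such $K$ exists. By Lemma 2.3, applied to $\varphi_i=e_i/i$, the numbers $\max_p\Phi_M(p)$ are unbounded in $M$. Choose $M_j\ge4^j$ and $p^{(j)}$ with $\Phi_{M_j}(p^{(j)})\ge4^j$. Lemma 3.5 gives an admissible sequence with $W<\infty$. By Lemmas 3.3 and 3.1, the schedule is not convergent for it.

*Sufficiency.* We may take $K$ to be a positive integer. Put $R=4K$, and let $\pi$ satisfy (3.6). Since $\sum_k\pi_k^2\le e_1(\pi)\le K/n$, the Cauchy–Schwarz inequality shows that the steps $k<n/R$ have total mass at most $1/2$. Thus

$$\pi([n/R,n])\ge\tfrac12.\tag{3.7}$$

Suppose that $r(n,i)<n/R$ for some $i\le n$. Then $i\le r(n,i)<n/R$, and all steps in $[n/R,n]$ lie in one run of $i$. This gives $1/4\le e_i(\pi)\le Ki/n<1/4$, which is impossible. Hence $r(n,i)\ge n/R$ for all $i\le n$.

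Now fix an admissible sequence and put

$$\sigma_n=\sum_iw_i\min\{i,n\}=\sum_{k=0}^{n-1}\alpha_k.$$

For $n=R^{j+1}$, let $\pi'$ be $\pi$ conditioned on $[R^j,R^{j+1}]$. By (3.6), (3.7) and $e_i\le1$, we have $e_i(\pi')\le R\min\{i,n\}/n$ for all $i$. Therefore

$$\kappa[R^j,R^{j+1}]\ge\frac{R^j}{\sigma_{R^{j+1}}}\ge\frac{R^j}{\sigma_{R^{j+2}}}.$$

The sequence $\alpha_n/\sigma_n$ decreases. Its sum diverges, because $\alpha_n/\sigma_n\ge\log(\sigma_{n+1}/\sigma_n)$ and $\sigma_n\to\infty$. By Cauchy condensation,

$$\sum_jR^j\frac{\alpha_{R^{j+2}}}{\sigma_{R^{j+2}}}=\infty.$$

Lemma 3.4, with both constants equal to $R$, gives $q_n\to0$. By Lemma 3.1, the schedule is convergent.

The bound on $\nu_i(n)$ follows from (3.2) and (3.6). For the last assertion, take $\pi$ uniform and use $e_i(\pi)\le\max_J\pi(J)$. □

**Theorem 3.7.** *Let $\psi$ be a positive function on the positive integers.*

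(1) *The divisor schedule is universal and has $N(n)\le n(1+\log n)$. If $\liminf\psi(n)/(n\log n)>0$, some universal schedule has $N(n)\le\psi(n)$ for all large $n$.*

(2) *Suppose that $\liminf\psi(n)/(n\log n)=0$, and let $0<\varepsilon<1$. There is an admissible sequence for which no schedule with $N(n)=O(\psi(n))$ is convergent. In the test problem, every such schedule gives $\inf_n|x_n-x^*|>0$. If $N(n)\le\psi(n)$ for all $n$, then*

$$|x_n-x^*|\ge(1-\varepsilon)|x_1-x^*|,\quad\forall n\ge1.$$

*Proof.* (1) For an integer $K\ge1$, evaluate $T_i$ at the steps $i,\ i+Ki,\ i+2Ki,\dots$. All runs of $i$ have length at most $Ki$, so this schedule is universal by Theorem 3.6. For $K=1$ it is the divisor schedule, and $N(n)=\sum_{i\le n}\lfloor n/i\rfloor\le n(1+\log n)$. In general, $N(n)\le n+n(1+\log n)/K$, and we take $K$ large.

(2) For $M\ge2$, put $\ell=\sum_{i\le M}1/i$ and $p_i=1/(i\ell)$ for $i\le M$. By (3.2) and the Cauchy–Schwarz inequality, every schedule satisfies

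$$\Phi_M(p)\ge\frac M{2\ell}\sum_{i\le M}\frac1{i^2\nu_i(M)}\ge\frac{M\ell}{2N(M)}\ge\frac{M\log M}{2N(M)}.$$

Put $\xi=\varepsilon/6$, and choose $M_j\ge4^j$ with $\psi(M_j)\le\xi^24^{-j}M_j\log M_j$. Apply Lemma 3.5 with the vectors $p$ just defined for $M=M_j$. The resulting admissible sequence does not depend on the schedule, and

$$W\le2\xi+4\xi\sum_{j\ge1}2^{-j}\frac{N(M_j)}{\psi(M_j)}.\tag{3.8}$$

Thus $W<\infty$ if $N=O(\psi)$, and $W\le\varepsilon$ if $N\le\psi$. All the assertions follow from Lemmas 3.3 and 3.1. □

**Theorem 3.8.** *Let $\{\alpha_n\}$ be admissible. Let $c_n\ge2$ be nondecreasing integers with $c_{2n}\le Dc_n$ for a constant $D$. The following are equivalent.*

(a) *Condition (1.4) holds.*

(b) *Some schedule with $|E_n|\le c_n$ for all $n$ is convergent for $\{\alpha_n\}$.*

(c) *Some schedule with $N(n)=O(nc_n)$ is convergent for $\{\alpha_n\}$.*

*Proof.* Put $\theta_n=\min\{1,c_n/h_n^2\}$. Then

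$$\theta_m\le D\theta_k,\qquad k\le m\le2k.\tag{3.9}$$

Clearly (b) implies (c).

*(c) implies (a).* For $\pi\in\Delta[1,m]$, (3.2) and the Cauchy–Schwarz inequality give

$$e(\pi)\ge\sum_{i\le m}\frac{w_i}{2\nu_i(m)}\ge\frac{h_m^2}{2N(m)}.$$

Hence $\min\{m-1,2\kappa[1,m]\}=O(m\theta_m)$. A convergent schedule has $W=\infty$ by Lemmas 3.1 and 3.3, so $\sum mw_m\theta_m=\infty$. For $m\ge2$, at least $m/3$ integers $k$ satisfy $m/2\le k<m$. By (3.9),

$$\sum_{k\ge1}\alpha_k\theta_k=\sum_{m\ge2}w_m\sum_{k=1}^{m-1}\theta_k\ge\frac1{3D}\sum_{m\ge2}mw_m\theta_m=\infty.$$

*(a) implies (b).* We define the schedule on each block $[M,4M)$, where $M=4^j$ and $j\ge0$. For $i\le M$, put

$$\omega_i=\frac{c_M}4\Big(\frac{\sqrt{w_i}}{h_M}+\frac1M\Big),$$

and let $m_i$ be the least element of $\{1,2,4,\dots\}$ with $m_i\ge1/\omega_i$. Then

$$\sum_{i\le M}\frac1{m_i}\le\frac{c_M}2\le c_M-1,\qquad m_i\le2M,\qquad m_i\le1+\frac{8h_M}{c_M\sqrt{w_i}}.\tag{3.10}$$

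Choose residue classes by Lemma 2.4, with $c=c_M-1$. For $M\le n<4M$, let $E_n$ consist of $n$ and of those $i\le M$ whose class contains $n$. Then $|E_n|\le c_M\le c_n$.

Every $T_i$ with $i\le M$ is evaluated in this block, since $m_i\le2M$. Let $M\le n<4M$ and $i\le n$. Either $i>M/4$, or $T_i$ was evaluated in the preceding block. In both cases $r(n,i)\ge M/4\ge n/16$.

Let $\pi$ be uniform on the block. We have $e_i(\pi)\le m_i/(3M)$ for $i\le M$, and $e_i(\pi)\le1$ for $i>M$. By (3.10),

$$\frac1{\kappa[M,4M]}\le\alpha_M+\frac{1+8h_M^2/c_M}{3M}\le\frac{3+t_j}{M\theta_M},\qquad\text{where }t_j=M\alpha_M\theta_M.$$

Since $\theta_{64M}\le D^6\theta_M$, it follows that

$$\alpha_{64M}\,\kappa[M,4M]\ge\frac1{64D^6}\cdot\frac{t_{j+3}}{3+t_j}.\tag{3.11}$$

By (3.9), $\sum_{M\le n<4M}\alpha_n\theta_n\le3D^2t_j$, so (a) gives $\sum t_j=\infty$. Suppose that $\sum t_{j+3}/(3+t_j)<\infty$. Then $t_{j+3}\le(3+t_j)/2$ for large $j$, so $\{t_j\}$ is bounded. Hence $\sum t_{j+3}<\infty$, a contradiction.

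The sum of (3.11) over $j$ therefore diverges. Lemma 3.4, with $K=16$ and $R=4$, and Lemma 3.1 give (b). □

*Remark 3.9.* Theorem 3.8 gives the following thresholds.

(1) Let $\alpha_n=1/(n+1)$. This is the example in [5, Remark 3.6], shifted so that $\alpha_1<\alpha_0$. Then $h_n\sim\log n$. A convergent schedule with

$$N(n)=O\Big(\frac{n\log n}{(\log\log n)^p}\Big)$$

exists if and only if $p\le1$. In particular, no bounded number of evaluations per step suffices.

(2) Let $\alpha_n=(n+1)^{-a}$ with $0<a<1$. Then $h_n^2\asymp n^{1-a}$, and two evaluations per step suffice.

(3) Let $w_i\asymp i^{-2}\exp((\log i)^s)$ with $0<s<1$. Then $\alpha_n/h_n^2\asymp n^{-1}(\log n)^{2s-2}$. A bounded number of evaluations per step suffices if and only if $s\ge1/2$.

*Remark 3.10.* Two other universal schedules of cost $O(n\log n)$ are convenient.

(1) The schedule $E_n=\{2^j+(n\bmod2^j):j\ge0,\ 2^j\le n\}$ makes exactly $1+\lfloor\log_2n\rfloor$ evaluations at step $n$. The runs of $i$ have length at most $i$.

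(2) Let $2^v$ be the largest power of two dividing $n$, and put $E_n=\{n\}\cup\{1,\dots,2^v\}$. The runs of $i$ have length less than $2i$, and $N(n)\le n(2+\log n)$. Each group $\{1\},\{2\},\{3,4\},\{5,\dots,8\},\dots$ is refreshed as a whole, so only its weighted sum need be kept. The scheme then stores $O(\log n)$ vectors.

*Remark 3.11.* Theorem 3.7(2) also covers rules that choose $E_n$ from observed values, since any such rule produces a schedule on the test problem. For a randomized rule with $\mathbb EN(n)=O(\psi(n))$, (3.8) gives $\mathbb EW<\infty$, so convergence fails almost surely. The lower bounds do not apply to methods that change the coefficients of (1.3) or use the stored values differently.
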